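\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Ai}{\operatorname{Ai}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\title[Closed Forms for the Expected Utility of Dividend Payments]{Closed Forms for the Expected Power, Logarithmic and Exponential Utility of Dividend Payments with Exponential Claims or Brownian Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine when the maximal expected discounted utility of dividend payments has a closed form in two classical risk models, for (shifted) power, logarithmic and exponential utility functions. A closed form is any finite expression built from algebraic operations, solutions of linear differential equations, composition and inversion. For the Cram\'er--Lundberg process with exponential claims and a positive safety loading we prove that, whatever the parameters, neither the value function nor the optimal strategy has a closed form on any interval where dividends are paid. For the Brownian risk process, the Hamilton--Jacobi--Bellman equation has a closed-form solution in the dividend region only for the power $2/3$ and one value of the drift, which is zero for the unshifted utility. We solve that case in Airy functions.
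\end{abstract}
\maketitle

\section{Introduction}

The question of how an insurance company should distribute its surplus goes back to de Finetti \cite{Fin}, and Gerber \cite{Gerb} gave it its continuous-time form. In that setting the reserves are
\begin{equation}\label{CL}
R_t=x+\mu t-\sum_{i=1}^{N_t}Y_i,
\end{equation}
where $x\geq0$ is the initial capital, $\mu$ is the premium rate, $N$ is a Poisson process with intensity $\lambda>0$, and the claims $Y_i$ are i.i.d.\ and independent of $N$. For this model we always impose the net profit condition $\mu>\lambda\mathbb{E}Y_1$. Dividends are paid at a nonnegative, adapted, c\`adl\`ag rate $(d_t)_{t\geq0}$. This leaves the company with $X_t=R_t-\int_0^td_s\,ds$ until the ruin time $\tau=\inf\{t\geq0\colon X_t<0\}$, which may not be caused by the payments alone. Given a utility function $U$ and a discount rate $\beta>0$, the value function is
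\begin{equation}\label{value}
v(x)=\sup_{(d_t)}\mathbb{E}_x\left(\int_0^\tau e^{-\beta t}U(d_t)\,dt\right).
\end{equation}

For linear $U$, with bounded rates or with lump sums, exponential claims and Brownian reserves are the standard explicitly solvable models; see \cite{Gerb}; \cite{JS}; \cite{AT}; and \cite{APP} for L\'evy processes. Hubalek and Schachermayer \cite{Hub} studied \eqref{value} with concave $U$ for Brownian reserves. Baran and Palmowski \cite{BP} derived the Hamilton--Jacobi--Bellman (HJB) equation for \eqref{CL} with bounded rates. Baran, Constantinescu and Palmowski \cite{BCP} obtained the asymptotics of $v$ for exponential claims and power or logarithmic utility. They motivate the asymptotic approach by saying that the HJB equation cannot be solved explicitly.

We know of no proof of this statement, in either model, and it cannot be taken for granted. Both HJB equations reduce to Abel equations, and many families of Abel equations contain isolated members that are solvable, usually in parametric form, in Bessel or elliptic functions \cite{PZ}.

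We settle the question for all parameter values and for the utility functions with $U(0)=0$ and
\begin{align}
U'(d)&=(d+d_0)^{\alpha-1},\qquad \alpha<1,\quad d_0\geq0,\quad d_0>0\text{ if }\alpha\leq0,\tag{P}\label{P}\\
\text{or}\qquad U'(d)&=e^{-\eta d},\qquad \eta>0.\tag{E}\label{E}
\end{align}
Up to normalization, these are the strictly concave utilities with hyperbolic absolute risk aversion (HARA) that are finite and strictly increasing on $[0,\infty)$. They include the functions $d^\alpha/\alpha$ and $\ln(1+d)$ of \cite{BCP}.

With exponential claims, $v$ {\it never} has a closed form where dividends are paid (Theorem~\ref{thm:main}). The differential equation itself does have closed-form solutions on exactly four parameter sets (Theorem~\ref{thm:ode}), but none of them is the value function. In the Brownian model with $U(d)=d^\alpha/\alpha$ there is {\it exactly one} solvable case, namely $\alpha=2/3$ with zero drift (Theorem~\ref{thm:bm}).

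The general principle we use is due to Singer \cite{Singer} and Casale \cite{Cas1,Cas2}: a closed-form solution of a first order equation is either algebraic or forces a first integral of a special type. Algebraic solutions are studied through Puiseux series, as in \cite{GGG} and \cite{Dem}. For a single equation, one can search for such first integrals up to a given degree \cite{CC}. The work here lies in treating all degrees and all parameters at once. The key observation is that the risk tolerance $-v_x/v_{xx}$, summed over the branches of an algebraic solution, is an affine function of the dividend rate.

Section~\ref{sec:HJB} identifies the value function among the solutions of the HJB equation. The main results are stated in Section~\ref{sec:closed}, and Section~\ref{sec:num} gives some numerical consequences. The longer proofs are in the appendices.

\section{Hamilton--Jacobi--Bellman Equation}\label{sec:HJB}

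Let $U$ be given by \eqref{P} or \eqref{E}, and let the claims be exponential with parameter $\xi$. For $w>0$ put
\[
H(w)=\sup_{d\geq0}\{(\mu-d)w+U(d)\},
\]
and let $\hat c(w)$ be the maximizer. Then $H'=\mu-\hat c$ is locally Lipschitz and has the sign of $w-w_0$, where $w_0=U'(\mu)$. Moreover, $H(w)\geq\mu w$, $H(w_0)=U(\mu)$ and $H''(w_0)>0$. The HJB equation is
\begin{equation}\label{HJB}
H(v_x(x))=(\beta+\lambda)v(x)-\lambda\int_0^xv(x-y)\xi e^{-\xi y}\,dy.
\end{equation}
In terms of $z=((\beta+\lambda)v-H(v_x))/\lambda$, it says that $z(0)=0$ and $z_x=\xi(v-z)$. The latter condition is the second order equation
\begin{equation}\label{ODE}
H'(v_x)v_{xx}=L,\qquad L:=\xi\beta v+(\beta+\lambda)v_x-\xi H(v_x).
\end{equation}

\begin{thm}\label{thm:hjb}
The value function belongs to $C^1[0,\infty)\cap C^2(0,\infty)$, solves \eqref{ODE} and satisfies $v_{xx}<0<v_x$. The strategy $d_t=c^*(X_t)$ with $c^*=\hat c(v_x)$ is optimal, $c^*$ takes every value in $[\mu,\infty)$, and $v$ is real analytic on the interval $\{x>0\colon c^*(x)>0\}$. If
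\begin{equation}\label{corner}
(\beta+\lambda)^2U'(\mu)\geq\xi\lambda U(\mu),
\end{equation}
then $v(0)=U(\mu)/(\beta+\lambda)$ and $v_x(0)=U'(\mu)$.
\end{thm}

\begin{proof}
We construct a solution of \eqref{HJB} and then verify it. Write $w=v_x$ and regard $L$ as a function of $(w,v)$. Put $v_0=U(\mu)/(\beta+\lambda)$ and define $v_*$ by $L(w_0,v_*)=0$. Condition \eqref{corner} is equivalent to $v_0\geq v_*$.

If $v_0>v_*$, solve $dv/dw=wH'/L$ and $dx/dw=H'/L$ for $w\leq w_0$, starting from $v=v_0$ and $x=x^*:=0$. This gives a solution of \eqref{ODE} to the right of $0$, with $z(0)=0$ and $L>0$.

If $v_0\leq v_*$, consider the vector field $(\dot w,\dot v)=(L,wH'(w))$. Its Jacobian determinant at $(w_0,v_*)$ is $-\xi\beta w_0H''(w_0)<0$, so this point is a saddle. The stable manifold is an analytic graph over $w$, on which $L/H'$ is analytic and negative. It gives an analytic solution of \eqref{ODE} near a point $x^*$ with $w(x^*)=w_0$, $v_{xx}<0$ and $z(x^*)\geq0$.

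At a zero of $L$ with $0<w\neq w_0$ we have $v_{xx}=0$, and hence $L_x=\xi\beta w>0$. Therefore $L$ stays positive to the right of $x^*$ and negative to the left, and $v_{xx}<0$ throughout. To the left, as long as $z>0$, we have $0<v\leq v_*$ and $w_0\leq w\leq(\beta+\lambda)v_*/\mu$. Thus $z$ vanishes at a finite distance, and we take that point as the origin. In both cases \eqref{HJB} now holds and $v(0)>0$.

By \eqref{HJB}, $z_x\geq\xi v(0)e^{-\xi x}$. For $x>x^*$, the inequality $L=(\beta+\lambda)w-\lambda z_x>0$ then keeps $w$ away from zero on bounded intervals, so the solution is global. If $w$ had a positive limit, then $v\to\infty$ and $(H(w))_x=L\to\infty$, although $H(w)$ would be bounded. Hence $w\to0$ and $c^*\to\infty$.

By \eqref{HJB}, for every admissible strategy the process
\[
e^{-\beta t}v(X_t)\mathbf 1_{\{t<\tau\}}+\int_0^{t\wedge\tau}e^{-\beta s}U(d_s)\,ds
\]
is a nonnegative supermartingale, so our solution dominates \eqref{value}. The drift $\mu-c^*$ is continuous, nonincreasing and zero at $x^*\geq0$. Under $c^*$ the reserves are therefore well defined and stay in $[0,x\vee x^*]$ until a claim causes ruin. The process above is then a martingale, and letting $t\to\infty$ gives equality.
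\end{proof}

\section{Closed-Form Analysis}\label{sec:closed}

\begin{defn}\label{def}
Let $\mathcal C$ be the smallest class of germs of holomorphic functions of one variable that contains the constants and the identity and is closed under
\begin{enumerate}
\item[(a)] sums, products and differentiation;
\item[(b)] solving a nontrivial algebraic equation with coefficients in $\mathcal C$;
\item[(c)] solving $y^{(n)}+f_1y^{(n-1)}+\dots+f_ny=f_0$ with $f_0,\dots,f_n\in\mathcal C$;
\item[(d)] composition and local inversion.
\end{enumerate}
A function {\it has a closed form} at a point if its germ there belongs to $\mathcal C$.
\end{defn}

Away from isolated points, this covers the elementary functions, indefinite integrals, the error, Airy, Bessel and hypergeometric functions, Lambert's $W$ and the elliptic functions. It also covers every parametric solution $x=f(t)$, $v=g(t)$ formed from these. It does not cover arbitrary infinite series or definite integrals depending on a parameter.

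Where no dividends are paid, the HJB equation is linear. We therefore call a real analytic solution on an interval a {\it paying solution} if $0<v_x<U'(0+)$ there.

\begin{lem}\label{lem:galois}
Let $A$ be a rational function of two variables. Let $u,T$ be quotients of germs in $\mathcal C$ at one point, with $u$ nonconstant and $dT=A(u,T)\,du$. Then either $T$ is an algebraic function of $u$, or some rational function $\Phi(u,T)$ satisfies
\begin{equation}\label{Sch}
\Phi_u+A\Phi_T+2A_T\Phi+A_{TTT}=0.
\end{equation}
\end{lem}

This is a version of the results of \cite{Singer,Cas1,Cas2}. Since Definition~\ref{def} permits repeated composition and inversion, we include a proof in Appendix~\ref{appa}.

\subsection{Classical Risk Process \eqref{CL} and HARA Utility Function}

\begin{thm}\label{thm:main}
Let the claims be exponential, let $\mu>\lambda/\xi$, and let $U$ be given by \eqref{P} or \eqref{E}. Then neither $v$ nor $c^*$ has a closed form at any $x>0$ with $c^*(x)>0$. For $U(d)=d^\alpha/\alpha$, $0<\alpha<1$, this applies to every $x>0$.
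\end{thm}

We first reduce \eqref{ODE} to a first order equation. A paying solution is not affine, so we may introduce its scaled risk tolerance $T=-\xi v_x/v_{xx}$. In case \eqref{P} put
\[
r=\frac{\alpha}{1-\alpha}>-1,\quad m=\mu+d_0,\quad b=\frac{\beta}{\xi m},\quad l=\frac{\lambda}{\xi m},\quad u=\frac{\hat c(v_x)+d_0}{m}.
\]
Then $u_x=(1+r)\xi u/T$, and differentiating \eqref{ODE} gives the Abel equation
\begin{equation}\label{AbelP}
(1+r)u(u-1)T_u=T\left[1+ru+(u-1+b+l)T-bT^2\right].
\end{equation}
In case \eqref{E}, with $b=\eta\beta/\xi$, $l=\eta\lambda/\xi$ and $u=1+\eta(\hat c(v_x)-\mu)$, we get
\begin{equation}\label{AbelE}
(u-1)T_u=T\left[2-u+(u-1+b+l)T-bT^2\right].
\end{equation}
In case \eqref{P}, define $p,q>0$ by
\begin{equation}\label{pq}
1+(b+l-1)T-bT^2=-b(T+p)(T-q).
\end{equation}
Thus $\xi/p$ and $-\xi/q$ are the roots of Lundberg's fundamental equation for the premium rate $m$.

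\begin{thm}\label{thm:ode}
Under the assumptions of Theorem~\ref{thm:main}, Equation \eqref{ODE} has a paying solution with a closed form at some point if and only if $U$ is given by \eqref{P} with $0<\alpha<1$ and one of the following holds:
\begin{enumerate}
\item[(i)] $p=r$;
\item[(ii)] $r=1$ and $p=q+2$;
\item[(iii)] $p=r-1$ and $q=2$;
\item[(iv)] $r=1$, $p=3$ and $q=3/2$.
\end{enumerate}
\end{thm}

These cases are mutually exclusive. Substitution shows that \eqref{AbelP} then has, respectively, the algebraic solutions
\begin{gather}
T=-r;\qquad T=-1\pm\sqrt{\frac{1+b}{u+b}};\label{sol12}\\
u=\frac{r(\zeta+1)^2}{2(r-1)\zeta},\qquad T=\frac{r\zeta^2+2\zeta+r}{\zeta-1};\label{sol3}\\
u=\frac{3\zeta^2(1+\zeta)}{3\zeta-1},\qquad T=\frac{3(u-1)}{1-3\zeta^2}.\label{sol4}
\end{gather}
The formulas $\xi x=(1-\alpha)\int T\,du/u$ and $v_x=(mu)^{\alpha-1}$, with the additive constant in $v$ fixed by \eqref{ODE}, turn them into closed-form paying solutions. The converse and Theorem~\ref{thm:main} are proved in Appendix~\ref{appb}.

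\begin{remark}
Theorem~\ref{thm:ode} uses no boundary condition. It therefore also applies when a penalty depending on the deficit is paid at ruin, because such a penalty only adds a multiple of $e^{-\xi x}$ to \eqref{HJB} and leaves \eqref{ODE} unchanged.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} does not extend to all claim distributions. Let $U(d)=d^\alpha/\alpha$, fix $0<\nu<c_0\leq\mu$, and define closed-form functions $c(x)\geq c_0$ and $v(x)$ by
\[
c-c_0-\nu\ln\frac{c}{c_0}=\frac{\beta x}{1-\alpha},\qquad \beta v=\nu c^{\alpha-1}+\frac{c^\alpha}{r}.
\]
Then $w=v_x=c^{\alpha-1}$. This function of $x$ is completely monotone, since $c_x$ is a completely monotone function of $c$ on $(\nu,\infty)$. For claims with tail $\overline F$, the HJB equation becomes $(\mu-\nu)w=\lambda(v(0)\overline F+w*\overline F)$. It holds if $\lambda\overline F$ has Laplace transform $(\mu-\nu)/(1+v(0)/\hat w(\theta))$, where $\hat w$ is the transform of $w$.

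A nonzero function is Stieltjes exactly when its reciprocal is a complete Bernstein function \cite[Thm.~7.3]{SSV}, so this expression is Stieltjes. It tends to $\mu-\nu$ at zero and is of order $1/\theta$ at infinity. Hence it defines a finite $\lambda$ and a mixture of exponential laws with $\mu-\lambda\mathbb{E}Y_1=\nu$. By the verification argument of Theorem~\ref{thm:hjb}, $v$ is the value function of that model.
\end{remark}

\subsection{Brownian Risk Process and HARA Utility Function}

Now let $R_t=x+\mu t+\sigma W_t$, where $W$ is a Brownian motion, $\sigma>0$ and $\mu\in\mathbb R$. The HJB equation, studied in \cite{Hub}, is
\begin{equation}\label{BM}
\tfrac12\sigma^2v_{xx}+H(v_x)=\beta v.
\end{equation}
Put $\rho=\sigma/\sqrt{2\beta}$ and $g=-\Ai'/\Ai$, and let $t_0$ be the largest zero of $\Ai'$.

\begin{thm}\label{thm:bm}
Let $U$ be given by \eqref{P} or \eqref{E}. Equation \eqref{BM} has a paying solution with a closed form at some point if and only if $U$ is given by \eqref{P} with $\alpha=2/3$ and $\mu+d_0=0$. For $U(d)=\frac32d^{2/3}$ and $\mu=0$, the value function and the optimal strategy are given, for $t\geq t_0$, by
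\begin{equation}\label{Airy}
x=\rho\int_{t_0}^t\sqrt{g(s)^2-s}\,ds,\qquad v=\frac{\rho^{2/3}}{\beta^{1/3}}\,g(t),\qquad c^*=\frac{\beta\rho}{(g(t)^2-t)^{3/2}}.
\end{equation}
\end{thm}

In particular, no paying solution has a closed form when $\mu>0$. The exceptional case can be transformed into $yy'-y=Cx^{-2}$, which is a known solvable Abel equation \cite{PZ}. Appendix~\ref{appc} contains the proof of Theorem~\ref{thm:bm}.

\section{Numerical Analysis}\label{sec:num}

By Theorem~\ref{thm:main}, the value function for exponential claims has to be approximated. Under \eqref{corner}, however, its initial data are known exactly. The example in \cite{BCP} has power utility with $\alpha=0.5$, $\beta=0.05$, $\mu=0.26$, $\xi=0.4$ and $\lambda=0.1$. Condition \eqref{corner} reads $\alpha(\beta+\lambda)^2\geq\xi\lambda\mu$, that is, $0.01125\geq0.0104$. Hence
\[
v_x(0)=0.26^{-1/2}\approx1.96116,\qquad v(0)=\frac{2\sqrt{0.26}}{0.15}\approx6.79869.
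\]
These values correct the estimates $1.88185$ and $6.80449$ produced by the least squares procedure of \cite{BCP}. The exact slope lies between $1.96$ and $1.97$, where that paper reports the onset of exploding solutions.

In the Brownian model, \eqref{Airy} provides an exact benchmark for numerical methods. Since $t_0\approx-1.018793$, it gives $v_x(0)\approx1.00935\,(\beta\rho)^{-1/3}$ and $c^*(0)\approx0.97246\,\beta\rho$.

\appendix

\section{Proof of Lemma \ref{lem:galois}}\label{appa}

Put $\mathcal X=\partial_u+A\partial_T$. A first integral is a nonconstant function $I(u,T)$ with $\mathcal XI=0$. Its Schwarzian derivative $I_{TTT}/I_T-\frac32(I_{TT}/I_T)^2$ solves \eqref{Sch}. Two solutions of \eqref{Sch} differ locally by $h(I)I_T^2$ for some function $h$, so every solution is locally the Schwarzian derivative of a first integral. Consequently, \eqref{Sch} is covariant under changes of $u$ and under $u$-dependent M\"obius changes of $T$, with $\Phi\,dT^2$ kept invariant.

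\medskip
{\it Step 1. Closed forms and differential forms.} The use of differentials in this step and the next goes back to Ax \cite{Ax}. Let $F\supset\C(x)$ be a finitely generated field of meromorphic germs, stable under $\partial=d/dx$. Let $\Omega$ be its space of K\"ahler differentials over $\C$, and let $\cN\subset\Omega$ be the annihilator of $\partial$. It is spanned by the forms $df-f'\,dx$, where $f$ runs over generators of $F$. Call $F$ {\it classical} if there is a chain $0=\cN_0\subset\dots\subset\cN_n=\cN$ in which $\cN_i$ is spanned by $\cN_{i-1}$ and the entries of a square matrix $\Theta_i$ with
\begin{equation}\label{MC}
d\Theta_i+\Theta_i\wedge\Theta_i\equiv0\pmod{\cN_{i-1}\wedge\Omega}.
\end{equation}

The field $\C(x)$ is classical. So is a finite algebraic extension of a classical field, and so is the compositum of two classical fields, by concatenating the chains. If $Y$ is a fundamental matrix of a system $Y'=BY$ over a classical $F$, then $F(Y)$ is classical, because $\Theta=Y^{-1}(dY-BY\,dx)$ satisfies
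\[
d\Theta+\Theta\wedge\Theta=-Y^{-1}\big((dB-B'\,dx)\wedge dx\big)Y.
\]
Composing all elements of $F$ with the inverse of some $f\in F$ only divides $\partial$ by $f'$ and does not change $\cN$. Finally, if $F_1,F_2$ are classical and $f\in F_1$ is nonconstant, then the space $\cN$ of $F_1\cdot(F_2\circ f)$ is spanned by the images of those of $F_1$ and $F_2$, so the chains can again be concatenated. By induction, finitely many germs in $\mathcal C$ at one point lie in a classical field.

\medskip
{\it Step 2. A differentially algebraic first integral.} Let $u,T$ be algebraically independent elements of a classical $F$, and rescale $\partial$ so that $\partial u=1$. The form $\theta=dT-A\,du$ is a nonzero element of $\cN$. Take the least $i$ with $\theta\in\cN_i$ and put $\Theta=\Theta_i$. Among the entries of $\Theta$, choose a basis $\vartheta_1,\dots,\vartheta_s$ of $\cN_i/\cN_{i-1}$.

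By \eqref{MC} and Cartan's formula, the Lie derivative $L_\partial$ preserves every $\cN_j$, and $L_\partial\Theta\equiv0$ modulo $\cN_{i-1}$. Also $L_\partial\theta=A_T\theta$. The constants of $F$ are the complex numbers. It follows that the coordinates of the entries of $\Theta$ in our basis, and the ratios of the coordinates of $\theta$, lie in $\C$. Thus, modulo $\cN_{i-1}$,
\[
\Theta\equiv\sum_k\vartheta_kE_k,\qquad\theta\equiv a\,\varphi(\Theta),
\]
where the $E_k$ are constant matrices, $\varphi$ is a constant linear functional, and $0\neq a\in F$. The products $\vartheta_j\wedge\vartheta_k$, $j<k$, are independent modulo $\cN_{i-1}\wedge\Omega$. Hence \eqref{MC} shows that the span $\mathfrak g$ of the $E_k$ is a Lie algebra.

Since $du\notin\cN$, there is a derivation $\delta$ of $F$ that is annihilated by $\cN_{i-1}$ and satisfies $\delta u=0$ and $\delta T=1$. Write $F$ as the function field of a smooth affine variety $Z$. Shrink $Z$ so that all these data and $1/a$ are regular, and so that the independence statements hold at each point. By \eqref{MC} and the Frobenius theorem, $\cN_{i-1}$ defines a foliation. Let $\mathcal L$ be a small connected piece of a leaf.

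On $\mathcal L$ we have $d\Theta+\Theta\wedge\Theta=0$. Thus $dV=[V,\Theta]$ is integrable and has a $\mathfrak g$-valued solution with $\varphi(V)\neq0$. A vector field $\zeta$ on $\mathcal L$ with $\Theta(\zeta)=V$ satisfies $L_\zeta\Theta=0$. The form $\vartheta=\varphi(\Theta)=\theta/a$ satisfies $\vartheta\wedge d\vartheta=0$, and contracting this identity with $\zeta$ shows that $\vartheta/\varphi(V)$ is closed.

So $\theta/(a\varphi(V))=dI$. Because $(u,T)$ is a submersion on $\mathcal L$, the function $I$ is a first integral depending only on $(u,T)$. Its derivatives $I_k=\partial_T^kI=\delta^{k-1}(1/(a\varphi(V)))$, $k\geq1$, lie in the algebra generated by the regular functions on $Z$, the entries of $V$ and $1/\varphi(V)$. This algebra is finitely generated. Hence $I_1,\dots,I_n$ are algebraically dependent over $K=\C(u,T)$ for some $n\geq3$.

\medskip
{\it Step 3. Reduction to order three.} If $\mathcal X$ has a rational first integral, its Schwarzian derivative is the required $\Phi$. Otherwise $(K,\mathcal X)$ has field of constants $\C$. Put $y(h)=\sum_{k=1}^ny_kh^k/k!$ and extend $\mathcal X$ to $K[y_1^{\pm1},y_2,\dots,y_n]$ by
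\[
\mathcal Xy(h)=-\big(A(u,T+h)-A(u,T)\big)y'(h)\pmod{h^{n+1}}.
\]
The $I_k$ satisfy the same linear system, so their relations form a nonzero proper differential ideal. Enlarge it to a maximal differential ideal. The quotient is a Picard--Vessiot ring, with fundamental solutions $y,y^2,\dots,y^n$. Its Galois group $G$ acts by $y\mapsto\phi\circ y$, and so is a subgroup of the group $G_n$ of $n$-jets of diffeomorphisms of $(\C,0)$.

We use three standard facts \cite[Ch.~1]{PS}: the dimension of $G$ equals the transcendence degree of the extension; $G$ maps onto the group of a Picard--Vessiot subextension; and elements fixed by the identity component are algebraic. In particular, $\dim G<n$.

Put $e_k=h^{k+1}\partial_h$, so that $[e_j,e_k]=(k-j)e_{j+k}$. Elements with leading terms $e_0,e_1,e_2$ generate the Lie algebra of $G_n$. Hence the image of $G$ in $G_3$ has a proper Lie subalgebra. Either this lies in $\langle e_1,e_2\rangle$, or it contains a conjugate of $e_0$. In the second case, after replacing $y$ by some $\phi\circ y$, it contains $e_0$ and lies in $\langle e_0,e_2\rangle$ or $\langle e_0,e_1\rangle$. Accordingly, one of
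\[
y_1,\qquad\chi=y_2/y_1,\qquad S=y_3/y_1-\tfrac32\chi^2
\]
is algebraic over $K$. These elements satisfy
\[
\mathcal Xy_1=-A_Ty_1,\qquad\mathcal X\chi=-A_T\chi-A_{TT},\qquad\mathcal XS=-2A_TS-A_{TTT}.
\]
An algebraic solution $y_1$ of the first equation gives the solution $\partial_Ty_1/y_1$ of the second. An algebraic solution $\chi$ of the second gives the solution $\partial_T\chi-\chi^2/2$ of the third. Thus \eqref{Sch} has an algebraic solution, and the average of its conjugates is a rational one.\qed

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:ode}}\label{appb}

The branches of a nonzero algebraic solution of an equation $T_u=A_1T+A_2T^2+A_3T^3$ with rational coefficients are locally Puiseux series, and their sum $\Sigma(u)$ is rational. We use three elementary facts.

\begin{enumerate}
\item[(F1)] Where the $A_i$ are holomorphic and $A_3\neq0$, a branch is either holomorphic and nonzero or has order $-1/2$. So $\Sigma$ has no pole there.
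\item[(F2)] Suppose that the equation reads $zT_z=f(z,T)$ in a local coordinate $z$, with $f$ holomorphic. A bounded branch tends to a zero $t$ of $f(0,\cdot)$. We call $e=f_T(0,t)$ the {\it exponent} of $t$. The difference of two distinct Puiseux solutions tending to $t$ has order $e$. So there is at most one such solution if $e\leq0$; for $t=0$ it is the zero solution.
\item[(F3)] If $e>0$, then the coefficient of $z^\nu$ in a branch, multiplied by $\nu-e$, is determined by the lower terms. Hence only powers $z^{i+je}$ with integers $i,j\geq0$ occur. If $e$ is an integer, the branch is a power series. If no multiple of $e$ lies in $\{1,\dots,n\}$, the coefficients of $z,\dots,z^n$ may be computed as if it were one.
\end{enumerate}

At $u=1$, the bracket in \eqref{AbelP} or \eqref{AbelE} has roots $T_-<0<T_+$. Both have negative exponents, and
\begin{equation}\label{sum}
T_++T_-=1+l/b.
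\end{equation}

\begin{lem}\label{lem:alg}
Equation \eqref{AbelE} has no nonzero algebraic solution. Equation \eqref{AbelP} with $l<1$ has one only in cases {\rm(i)--(iv)}, and no branch of it tends to $T_+$ as $u\to1$. In case {\rm(i)} the only one is $T=-r$. In cases {\rm(i)} and {\rm(ii)} all branches tend to $-r$ at infinity. In cases {\rm(iii)} and {\rm(iv)} no branch tends to $T_-$ as $u\to1$.
\end{lem}

\begin{proof}
Fix a nonzero algebraic solution. At a finite singular point $u_0$, the quantity $(u-u_0)T_u/T$ is bounded. Hence so is the bracket, and so is $T$. By (F1), $\Sigma$ is a polynomial.

At infinity, $uT_u/T$ is bounded, so an unbounded branch satisfies $T\sim u/b$. There is at most one such Puiseux solution. Indeed, the logarithmic derivative of the difference of two would tend to $-1/((1+r)b)$ for \eqref{AbelP} and to infinity for \eqref{AbelE}, rather than to zero. The branch is therefore a Laurent series in $1/u$. For \eqref{AbelP}, substitution gives
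\begin{equation}\label{unb}
T=\frac{u-1+l}{b}+\frac{(2+r)l}{u}+O(u^{-2}).
\end{equation}
For \eqref{AbelE} it gives $T=(u-1+l)/b+O(1/u)$.

The bounded branches of \eqref{AbelP} tend to $-r$ or to $0$, with exponents $\alpha$ and $-\alpha$ in the coordinate $1/u$. Those of \eqref{AbelE} tend to $1$, and there is at most one, again by the logarithmic derivative of a difference. For \eqref{AbelE} we put $r=-1$. Let $\epsilon\in\{0,1\}$ count the unbounded branches and let $k$ count those tending to $-r$, so that $k\leq1$ if $r<0$. Then
\begin{equation}\label{trace}
\Sigma(u)=\epsilon\,\frac{u-1+l}{b}-kr.
\end{equation}
Let $\epsilon_\pm\in\{0,1\}$ count the branches tending to $T_\pm$ at $u=1$. All others tend to zero there, so
\begin{equation}\label{at1}
\epsilon_+T_++\epsilon_-T_-=\epsilon l/b-kr.
\end{equation}

For \eqref{AbelE} the right side is positive, so $\epsilon_+=1$, and then \eqref{sum} forces $\epsilon=k=\epsilon_-=1$. There are thus exactly two branches. Their product is rational, has no zero in $\C$ and grows like $u/b$, which is impossible.

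For \eqref{AbelP} the right side of \eqref{at1} is less than $1+l/b$. Hence $\epsilon_+=0$, by \eqref{sum}.

Now consider \eqref{AbelP} at $u=0$. From \eqref{pq} and $0<l<1$ we obtain
\[
pq=1/b,\qquad(p+1)(q-1)=l/b,\qquad1<q<p+1.
\]
The exponent of $t=0$ is $-1/(1+r)<0$, so every branch tends to $t=-p$ or to $t=q$. Put $\kappa=p/q$ in the first case and $\kappa=q/p$ in the second. The exponent is $e=(1+\kappa)/(1+r)$. A power series solution $T=t(1+y_1u+y_2u^2+\cdots)$ satisfies
\begin{equation}\label{y1}
(\kappa-r)y_1=r+t
\end{equation}
and, if $r=1$,
\begin{equation}\label{y2}
(\kappa-1)(\kappa-3)y_2=-3(t+\kappa)y_1.
\end{equation}

If $r\leq0$, then $e>1$ and $ty_1>0$ at both points. By (F3), $\Sigma'(0)>0$. Thus $\epsilon=1$, which contradicts \eqref{at1} because $\epsilon_+=0$.

From now on $r>0$, so there are $k+\epsilon$ branches. At $u=0$, let $n_1$ of them tend to $-p$ and $n_2$ to $q$. Put $P=n_1(p-r)$ and $Q=n_2(q+r)$. Evaluating \eqref{trace} at $0$ gives
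\begin{equation}\label{at0}
P-Q=\epsilon(p-q+1-r).
\end{equation}
For $\epsilon=1$ this reads $(n_1-1)(p-r)-(n_2-1)(q+r)=1+r$. In all cases, therefore, $n_1\geq1$, and
\begin{equation}\label{small}
p\leq r\quad\Longrightarrow\quad n_2=0\ \text{ and }\ k(r-p)=\epsilon(q-1).
\end{equation}
With $s=-T_-$, Equation \eqref{at1} and the definition of $T_-$ become
\begin{equation}\label{at1b}
kr=\epsilon(p+1)(q-1)+\epsilon_-s,\qquad(p-s)(q+s)=pq(s-r).
\end{equation}
If $p=r$, then $\epsilon=0$, $s=r$ and $k=1$, so $T=\Sigma=-r$. This is (i). We may now assume that $p\neq r$, and so $P\neq0$. There are three possibilities.

\medskip
(a) {\it $0<r<1$.} Here $e>1/2$, so a multiple of $e$ equals $1$ only if $\kappa=r$. A branch at such a point would be a power series, and \eqref{y1} would give $p=r$. Hence (F3) applies to every branch, and $\Sigma'(0)=\epsilon pq$ becomes
\begin{equation}\label{first}
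\frac{P}{p-rq}+\frac{Q}{q-rp}=\epsilon,
\end{equation}
where the second term is omitted if $n_2=0$. If $n_2=0$, then \eqref{at0} and \eqref{first} give $\epsilon(1-r)(q-1)=0$, whence $P=0$. If $n_2\geq1$, they give $Q(p+q)=\epsilon(q-rp)(q-1)$. Here the left side exceeds $q^2$ and the right side does not. Both cases are impossible.

\medskip
(b) {\it $r>1$.} Since $1/2<\alpha<1$, fact (F3) applies at infinity. The coefficient of $1/u$ in each bounded branch is $rb(p-r)(q+r)$. By \eqref{unb} and \eqref{trace},
\[
\epsilon(2+r)(p+1)(q-1)=kr(r-p)(q+r).
\]
Thus $\epsilon=1$, $k\geq1$ and $\delta:=r-p>0$. With \eqref{small} we obtain $n_2=0$ and
\[
q=1+k\delta,\qquad\delta=\frac{2(1+r)}{2+r+rk}.
\]
If $k=1$, this is (iii), and \eqref{at1b} gives $\epsilon_-=0$. Let $k\geq2$. At $t=-p$ we have
\[
\frac1e=1+\frac{2+2rk}{r+rk+2k}\in(1,3),
\]
which equals $2$ only if $r=2$. If $r\neq2$, then \eqref{first} holds by (F3). It reads $k+1=rk+1$, which is false. If $r=2$, then $q-p=(2k+1)/(k+2)>1$, contrary to $q<p+1$.

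\medskip
(c) {\it $r=1$.} A multiple of $e$ lies in $\{1,2\}$ only if $\kappa\in\{1,3,1/3\}$. If $p=q$ or $p=3q$, a branch tending to $-p$ is a power series. Then \eqref{y1} and \eqref{y2} give $p=1$ or $p\in\{1,3\}$ respectively, contrary to $q>1$. If $q=3p$, then $p<1/2$ and $0<q-1<1/2$, contrary to \eqref{small}. So (F3) applies up to order two, and $\Sigma''(0)=0$ becomes
\begin{equation}\label{second}
P(q-1)(3p-q)=Q(p+1)(3q-p).
\end{equation}
Hence $Q>0$, and \eqref{small} gives $p>1$ and $P>0$. The numbers $3p-q$ and $3q-p$ thus have the same sign, so both are positive. Put $\delta=p-q$. From \eqref{at0} and \eqref{second},
\begin{equation}\label{PQ}
\begin{aligned}
Q(p+q)(2-\delta)&=\epsilon\delta(q-1)(3p-q),\\
P(p+q)(2-\delta)&=\epsilon\delta(p+1)(3q-p).
\end{aligned}
\end{equation}
If $\epsilon=0$, then $\delta=2$, which is (ii).

Let $\epsilon=1$. Then $0<\delta<2$, and the second equation in \eqref{at1b} gives $1<s<2$. With $h=2-\delta$, Equation \eqref{at0} reads $(n_1-n_2)(q+1)=\delta+n_1h$. We have $\delta<q+1$. Since $\delta<p-1$ and $(q+1)(p+q)-(p+1)(3q-p)=\delta^2+2\delta>0$, we also have
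\[
n_1h=\frac{\delta}{p-1}\cdot\frac{(p+1)(3q-p)}{p+q}<q+1.
\]
Therefore $n_1-n_2=1$. Writing $n=n_2$, we get $k=2n$, $q=1+nh$ and $p=3+(n-1)h$. Now \eqref{PQ} and \eqref{at1b} reduce to
\[
(n-1)(2n+3)h^2+4(n+3)h=8,\qquad\epsilon_-s=n(n-1)h\Big(1+\frac{2n-1}{4}h\Big).
\]
For $n=2$ the first equation gives $h<3/8$, so $0<\epsilon_-s<123/128$. For $n\geq3$ it gives $h>4/(5n)$, so $\epsilon_-s>32/15$. Both contradict $1<s<2$. Hence $n=1$, $h=1/2$ and $\epsilon_-=0$, which is (iv).
\end{proof}

\begin{lem}\label{lem:phi}
For \eqref{AbelE}, and for \eqref{AbelP} with $l<1$, Equation \eqref{Sch} has no rational solution.
\end{lem}

\begin{proof}
Suppose that $\Phi=\sum_iP_i(u)T^i/D$ is a solution in lowest terms, with $P_i\in\C(u)$ and $D\in\C(u)[T]$ monic of degree $n$. The highest order pole in \eqref{Sch} shows that every root of $D$ solves the Abel equation.

Consider a singular point at which these roots are bounded and the equation reads $zT_z=a(T)+O(z)$. Write $\Phi=z^{-\omega}(\Psi(T)+O(z))$ with $\Psi\neq0$, so that $\omega$ is the largest pole order of the $P_i$. The order of a pole of $\Psi$ at $t$ is at most the number of roots of $D$ tending to $t$, counted with multiplicity. If $a'''\neq0$, then $\omega\geq0$. The leading terms of \eqref{Sch} give
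\begin{align}
\Psi&=Ca^{-2}\exp\Big(\omega\int dT/a\Big)&&\text{if }\omega>0,\label{lead}\\
a^2\Psi&=\tfrac12a'^2-aa''+C&&\text{if }\omega=0.\label{lead0}
\end{align}
In \eqref{lead}, the order of $\Psi$ at a simple zero of $a$ with exponent $e$ is $\omega/e-2$.

\medskip
{\it The point $u=1$.} By Lemma~\ref{lem:alg}, $\Psi$ is regular at $T_+$. The exponent there is negative, so $\omega=0$. If $\Psi$ were also regular at $T_-$, then \eqref{lead0} would give $a'(T_+)^2=a'(T_-)^2$. This means $|T_+|=|T_-|$, contrary to \eqref{sum}. So some root of $D$ tends to $T_-$. By Lemma~\ref{lem:alg} we are in case (i) or (ii), and every nonzero root of $D$ tends to $-r$ at infinity.

\medskip
{\it The point $u=\infty$.} First put $T=uy$. Then $y_u=\tilde a(y)+O(1/u)$, where $\tilde a=y^2(1-by)/(1+r)$. The transformed solution of \eqref{Sch} is
\[
u^2\Phi(u,uy)=u^j\big(\tilde\Psi(y)+O(1/u)\big),\qquad\tilde\Psi\neq0,
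\]
and $\tilde\Psi$ has no finite pole other than $y=0$. Since $\tilde a'''\neq0$, we have $j\geq0$. If $j>0$, then $\tilde\Psi=C/\tilde a^2$ has a pole at $1/b$. Hence $j=0$ and
\[
\tilde a^2\tilde\Psi=\tfrac12\tilde a'^2-\tilde a\tilde a''-\tfrac12\tilde a'(1/b)^2.
\]
So $\tilde\Psi$ has a pole of order exactly four at zero. As $D(u,uy)=u^n(y^n+O(1/u))$, it follows that $P_{n-4}$ has degree $2$.

In the variable $T$ we therefore have $\omega\geq2$, and \eqref{lead} gives
\[
\Psi=CT^{-2-\omega/\alpha}(T+r)^{-2+\omega/\alpha}.
\]
This has degree $-4$ in $T$, so $P_{n-4}$ has degree $\omega$. Thus $\omega=2$.

Let $\nu+2$ be the multiplicity of the root $T=0$ of $D$. The formula for $\Psi$ gives $\nu\geq2/\alpha$. By \eqref{Sch}, the coefficient $\phi(u)$ of $T^{-\nu-2}$ in $\Phi$ satisfies $\phi'=\nu A_T(u,0)\phi$, so
\[
\phi=C(u-1)^\nu u^{-(1-\alpha)\nu}.
\]
Its degree $\alpha\nu$ is at most $\omega=2$. Hence $\nu=2/\alpha$.

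\medskip
{\it The point $u=0$.} No nonzero root of $D$ tends to zero here. The formula for $\phi$ therefore gives $\omega\geq(1-\alpha)\nu>0$. By \eqref{lead}, $\Psi$ has a pole of order $2+\omega/(1-\alpha)$ at $T=0$, and this order is at most $2+\nu$. So $\omega=(1-\alpha)\nu$, and the order of $\Psi$ at $T=q$ is
\[
\frac{2p}{\alpha(p+q)}-2.
\]
In case (i) this equals $2(1-q)/(r+q)<0$, although no root of $D$ tends to $q$. In case (ii) it equals $2/(q+1)$, which is not an integer. Both cases are impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ode}]
If a paying solution has a closed form, then $u$ and $T$ satisfy the assumptions of Lemma~\ref{lem:galois}. By Lemma~\ref{lem:phi}, $T$ is a nonzero algebraic function of $u$, and Lemma~\ref{lem:alg} leaves only (i)--(iv). The converse follows from \eqref{sol12}--\eqref{sol4}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
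Where $c^*>0$ we have $v_x=U'(c^*)$, so a closed form for $c^*$ gives one for $v$. Suppose that $v$ has one at such a point. As above, $T$ is algebraic in $u$ and one of (i)--(iv) holds. By Theorem~\ref{thm:hjb}, $T$ is finite, positive and analytic for all $u>1$, and the algebraic relation persists there by analyticity.

Bounded branches tend to $-r<0$ at infinity. So we are in case (iii) or (iv), and $T$ is the unique unbounded branch. In case (iii) this is \eqref{sol3} with $\zeta>1$, which blows up as $u\downarrow2r/(r-1)$. In case (iv) it is \eqref{sol4} with $1/3<\zeta<1/\sqrt3$, which blows up as $u\downarrow1+2/\sqrt3$. Both points exceed $1$, a contradiction.
\end{proof}

\section{Proof of Theorem \ref{thm:bm}}\label{appc}

Measure reserves in units of $\rho$ and dividend rates in units of $\beta\rho$, and rescale $v$. Equation \eqref{BM} becomes $v_{xx}+H(w)=v$, with $w=v_x$ and $H'(w)=m-u$. In case \eqref{P}, $m=(\mu+d_0)/(\beta\rho)$ and $u=w^{-1-r}$. In case \eqref{E}, $m=\mu/(\beta\rho)$ and $u=-\eta^{-1}\ln w$, with a rescaled $\eta$. For $T=-w/w_x$ we obtain
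\begin{equation}\label{AbelB}
(1+r)uT_u=T\left[T^2+(m-u)T-1\right],
\end{equation}
where $(1+r)u$ is replaced by $1/\eta$ in case \eqref{E}.

\begin{lem}\label{lem:algB}
Equation \eqref{AbelB} has no nonzero algebraic solution.
\end{lem}

\begin{proof}
As in Lemma~\ref{lem:alg}, the sum $\Sigma$ of the branches is a polynomial.

In case \eqref{E}, $T(T+m-u)\to1$ at infinity. So each branch equals $u-m+1/u+o(1/u)$ or $-1/u+o(1/u)$. The two types are equally numerous because $\Sigma$ is a polynomial. The product of all branches thus has a finite nonzero limit, and it has no zero in $\C$, so it is constant. By (F1), the branches are then entire, and hence polynomials. This contradicts their expansions.

In case \eqref{P}, a branch of degree $\nu$ at infinity satisfies $T(T+m-u)\to1+(1+r)\nu$. There are three types:
\begin{itemize}
\item $T=u-m+(2+r)/u+o(1/u)$;
\item $T\sim r/u$, which requires $r\neq0$;
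\item $T=o(1/u)$, which requires $\nu=-1/(1+r)$ and so $r<0$.
\end{itemize}
If $\epsilon$ and $k$ count the first two types, then $\epsilon(2+r)+kr=0$. For $r\geq0$ this leaves no branches. For $r<0$, fact (F2) applied to $uT$, whose limit $r$ has exponent $\alpha<0$, gives $k\leq1$. So $\epsilon=0$ and $\Sigma\equiv0$.

At $u=0$, however, each branch tends to a root $t$ of $t^2+mt=1$, with exponent $(1+t^2)/(1+r)>1$. By (F3), its coefficient of $u$ is $t^2/(t^2-r)>0$. Hence $\Sigma'(0)>0$, a contradiction.
\end{proof}

{\it Necessity.} Suppose that a paying solution has a closed form. By Lemmas~\ref{lem:galois} and~\ref{lem:algB}, Equation \eqref{Sch} has a solution in $\C(u)[T,T^{-1}]$. Pass to the variables $w$ and $z=-w/T$, in which $dz/dw=w/z-H'$. The transformed solution is a finite sum $\sum_j\psi_j(w)z^j$ with $w^{j+2}\psi_j\in\C(u)$, and \eqref{Sch} reads
\[
\psi_j'-(j+1)H'\psi_{j+1}+jw\psi_{j+2}=6w\,\mathbf 1_{\{j=-4\}}.
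\]
Solving upwards gives $\psi_{-2}=-3/2$, $\psi_{-1}=-H'/w$ and
\begin{equation}\label{psi1}
\psi_1=(H'-wH'')/w^3.
\end{equation}
Let $M\geq1$ be the largest index with $\psi_M\neq0$. Then $\psi_M$ is constant. In case \eqref{E}, and in case \eqref{P} with $r\leq0$, we have $H'=O(1/w)$ as $w\downarrow0$. Solving downwards then gives $\psi_1=O(|\ln w|^{M-1})$, contrary to \eqref{psi1}.

So $r>0$. Write $\psi_j=\psi_Mw^{M-j}P_j(u)$. The $P_j$ are rational, $P_M=1$, and for $j\geq1$
\begin{equation}\label{rec}
(M-j)P_j-(1+r)uP_j'=(j+1)(m-u)P_{j+1}-jP_{j+2}.
\end{equation}
By downward induction, $P_j$ is a polynomial $A_ju^i+B_ju^{i-1}+\cdots$ of degree $i=M-j$, where $A_j=\binom Mjr^{-i}$ and
\begin{equation}\label{Bj}
(1+r-ri)B_j=(j+1)(mA_{j+1}-B_{j+1}).
\end{equation}
Comparison with $\psi_1=(m-(2+r)u)/w^3$ gives $M\geq3$ and
\begin{equation}\label{P1}
r=\frac{4}{M-2},\qquad P_1=A_1u^{M-2}\Big(u-\frac{m}{2+r}\Big).
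\end{equation}

Put $\Delta=\zeta^2+m\zeta-1$ and $\pi(\zeta)=\sum_{j\geq2}P_j(0)\zeta^{j-2}$, a monic polynomial of degree $M-2$. Since $P_1(0)=0$, Equation \eqref{rec} at $u=0$ gives
\begin{equation}\label{pi}
\Delta\pi'=((M-2)\zeta-2m)\pi.
\end{equation}

Let $M\in\{3,4,5\}$. Then $1+r-ri$ never vanishes, and \eqref{Bj} gives $B_j=imrA_j$. By \eqref{P1}, $(M-1)mr=-m/(2+r)$, so $m=0$. Now \eqref{pi} gives $\pi=(\zeta^2-1)^{(M-2)/2}$. Hence $M=4$, $r=2$ and $\alpha=2/3$, as claimed.

Let $M\geq6$, so that $r\leq1$ and $P_1'(0)=0$. Define a rational function $f$, which vanishes at infinity, by $\pi f=\sum_{j\geq2}P_j'(0)\zeta^{j-2}$. The coefficients of $u$ in \eqref{rec} give
\[
\Delta f'+(1+r)\zeta f=(M\zeta^2-2)/\Delta.
\]
The poles of $f$ lie at the two real roots $\zeta_0$ of $\Delta$. A multiple pole would have order $(1+r)\zeta_0^2/(1+\zeta_0^2)<2$, so all poles are simple. Thus $f=(f_1\zeta+f_0)/\Delta$, and substitution gives
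\[
rf_1=M,\qquad(r-1)f_0=0,\qquad f_1+mf_0=2.
\]
As $f_1\geq6$, this forces $r=1$, $M=6$ and $mf_0=-4$. Then $B_4=P_4'(0)=30m+f_0$, and \eqref{Bj} gives $B_1=30m+4f_0$. By \eqref{P1}, $B_1=-2m$. Hence $f_0=-8m$ and $m^2=1/2$. But now $m$ is a root of $\Delta$, and by \eqref{pi} the polynomial $\pi$ has order $2/3$ there. This is impossible.

\medskip
{\it Sufficiency.} For $r=2$ and $m=0$, after adding a constant to $v$, the normalized equation is $v_{xx}+\frac12v_x^{-2}=v$. The Airy equation and the Hadamard product of $\Ai$ give
\[
g'(t)=g(t)^2-t=\sum_k(t-a_k)^{-2},
\]
where $a_k<t_0$ are the zeros of $\Ai$. So $w=\sqrt{g'}$ is positive and decreasing on $[t_0,\infty)$. Put $v=g(t)$ and $dx=w\,dt$. Then $v_x=w$, and the identity $2ww_t=2gw^2-1$ gives $v_{xx}=v-\frac12w^{-2}$. This solution has a closed form. Since $g'\sim1/(2\sqrt t)$, it is a paying solution for large $t$. Undoing the scaling for $d_0=0$ gives \eqref{Airy}.

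Finally, let $\mu=d_0=0$. The same asymptotics show that $x$ ranges over $[0,\infty)$ and that $c^*(x)\sim3\beta x$. The function $v$ is nonnegative and smooth, with $v(0)=0$ and bounded derivative. By It\^o's formula and \eqref{BM}, it dominates the payoff of every strategy. Under $c^*$ the reserves are well defined and satisfy $X_t\leq x+\sigma W_t$. Hence $\mathbb{E}_x(e^{-\beta t}v(X_{t\wedge\tau}))\to0$, and the payoff of $c^*$ equals $v$.\qed

\end{document}
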